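# Limits of Replacement Greedy for Two-Stage Submodular Maximization Under Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study two-stage monotone submodular maximization with a knapsack in the first stage and $k$ matroids in the second. Let $\beta_k=(1-\mathrm e^{-(k+1)})/(k+1)$. Liu, Jin, Du, and Zhang stated that their replacement modified greedy algorithm has ratio $\beta_k/2$. We show that, as published, it has ratio $\Theta(1/n)$ on $n$ articles. We then repair it and let it guess $g\geqslant1$ articles. For every $k\geqslant2$, the repaired algorithm has ratio exactly $\min\{\beta_k,\ g/((k+1)g+1)\}$. Thus it reaches $\beta_k$, but only with exponentially many guesses in $k$. For fixed $k$ and $g$, a polynomial-time version loses an arbitrarily small amount. Finally, we show that $\beta_k$ is optimal in two oracle models that reveal only totals over the categories.

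**Key words:** submodular function; knapsack constraint; matroid; partial enumeration; lower bound

## 1 Introduction

We consider the budgeted form of the Combinatorial Representation Problem. A ground set $V$ contains $n$ articles with costs $c_e>0$, and there is a budget $B$. Each of $m$ categories has a normalized monotone submodular function $f_j:2^V\to\mathbf R_{\geqslant0}$. That is, $f_j(\varnothing)=0$, and $f_j(T\cup\{e\})-f_j(T)$ is nonnegative and nonincreasing in $T$. Let $\mathcal I$ be the family of common independent sets of $k\geqslant1$ matroids on $V$. The task is

$$\max_{c(S)\leqslant B}F(S),\qquad F(S)=\sum_{j=1}^m\ \max_{T\subseteq S,\ T\in\mathcal I}f_j(T).\tag{1}$$

We write OPT for the optimum and put

$$\alpha=k+1,\qquad \beta_k=\frac{1-\mathrm e^{-\alpha}}{\alpha},\qquad \rho_{k,g}=\min\left\{\beta_k,\ \frac{g}{\alpha g+1}\right\}.$$

The problem with cardinality constraints was introduced in Ref. [2]. For unit costs, the authors of Ref. [3] obtained the ratio $\beta_1$ by replacement greedy, and the authors of Ref. [4] extended it to $\beta_k$. A recent account of the known ratios is in Ref. [5]. In Ref. [1], Liu et al. considered general costs and stated the ratio $\beta_k/2$. We know of no better published ratio for Eq. (1).

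For a single submodular function, the loss caused by a knapsack is removed by guessing a few elements. Three guesses were used in Refs. [6, 7], and Refs. [8, 9] showed that two suffice. The exact ratio of greedy combined with the best singleton was found in Ref. [10]. In Ref. [11], the authors obtained $\beta_k$ for the one-stage problem with a knapsack and $k$ matroids, using swaps and a constant number of guesses.

Our contribution has three parts.

1. Theorem 1 of Ref. [1] is false. The algorithm there has ratio $\Theta(1/n)$, even with one category and one partition matroid (Theorem 1).
2. A repaired algorithm with $g\geqslant1$ guesses has ratio at least $\rho_{k,g}$ (Theorem 2). For fixed $k$ and $g$ it can be run in polynomial time at an arbitrarily small loss. One guess gives $1/(k+2)>\beta_k/2$. Our main result is that **$\rho_{k,g}$ is the exact ratio for all $k\geqslant2$ and $g\geqslant1$** (Theorem 3). So for $k\geqslant2$ this algorithm needs exactly $\lceil(\mathrm e^{k+1}-1)/(k+1)\rceil$ guesses to reach $\beta_k$. For $k=2,3,4$, these numbers are $7$, $14$, and $30$.
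3. No algorithm with polynomially many queries beats $\beta_k$ if it sees only totals over the categories, up to a small additive error. The same holds for exact values of $F$ if one category is exempt from the matroids (Theorem 4). These bounds do not cover algorithms that inspect the individual functions or the matroids.

Section 2 collects definitions and basic inequalities. Section 3 proves the first two results, and Section 4 proves the third. Section 5 concludes.

## 2 Preliminary

We assume that every single article is affordable and independent, since other articles can be deleted.

**Definition 1** A *state* consists of a set $S$ and subsets $T_1,\ldots,T_m\subseteq S$ in $\mathcal I$. Its value is $X=\sum_jf_j(T_j)\leqslant F(S)$. The *gain* of an article $e$ is $\nabla(e)=\sum_j\nabla_j(e)$, where

$$\nabla_j(e)=\max\Big\{0,\ \max_{Y\subseteq T_j:\ (T_j\setminus Y)\cup\{e\}\in\mathcal I}f_j((T_j\setminus Y)\cup\{e\})-f_j(T_j)\Big\}.$$

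Its *density* is $\nabla(e)/c_e$. To *offer* $e$ is to make a best replacement in each category with $\nabla_j(e)>0$. To *buy* $e$ is to add it to $S$ and offer it. An article $e\notin S$ *fits* if $c(S)+c_e\leqslant B$.

We always have $\nabla(e)\leqslant F(\{e\})$. After $e$ has been offered, $f_j(T_j)\geqslant f_j(\{e\})$ for all $j$.

The next property follows by applying the exchange lemma of Ref. [13] to each matroid. See also Proposition 1 of Ref. [1].

**Proposition 1** For $T,Q\in\mathcal I$, there are sets $Y_e\subseteq T$, $e\in Q\setminus T$, such that $(T\setminus Y_e)\cup\{e\}\in\mathcal I$ and each article lies in at most $k$ of them.

**Proposition 2** Let $f$ be one of $f_1,\ldots,f_m,F$. Every set $T$ has weights $w_e\geqslant0$ with $w(T)=f(T)$ and $w(A)\leqslant f(A)$ for all $A\subseteq T$.

**Proof** For $f_j$, take the marginal values along any ordering of $T$. For $F$, add up these weights for optimal second-stage subsets of $T$. ■

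The following inequality is contained in the proofs of Lemmas 2 and 3 of Ref. [1], and goes back to Refs. [3, 4].

**Proposition 3** In every state and for every $A\subseteq V$, we have $\sum_{e\in A}\nabla(e)\geqslant F(A)-\alpha X$.

**Proof** Fix $j$, and let $Q$ be its optimal independent subset of $A$. Take $Y_e$ and $w$ from Propositions 1 and 2 with $T=T_j$. For $e\in Q\setminus T_j$, submodularity gives

$$\nabla_j(e)\geqslant f_j(T_j\cup\{e\})-f_j(T_j)-w(Y_e).$$

The right sides sum to at least $f_j(Q)-f_j(T_j)-kf_j(T_j)$. Now sum over $j$. ■

**Definition 2** A *topic function* gives nonnegative weights to some articles and partitions these articles into topics. The value of $T$ is the sum, over the topics, of the largest weight that $T$ contains in the topic.

Topic functions are normalized, monotone, and submodular. In our examples, an article has a topic of its own unless we say otherwise. We describe a partition matroid by listing its parts. Every part has capacity one, and unlisted articles are unconstrained. Two articles *conflict* if they share a part.

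## 3 Replacement Greedy Subject to Knapsack and Matroid Constraints

Section 3.1 gives the counterexample. Sections 3.2 and 3.3 present the repaired algorithm and its analysis, and Section 3.4 gives the matching instances.

### 3.1 Counterexample

The algorithm of Ref. [1] starts from the empty state. It repeatedly examines a densest article among those not yet examined, and buys it if it fits. Let $u^*$ be the best single article. At the end, it returns $S$ if $X>F(\{u^*\})$, and $\{u^*\}$ otherwise.

Each article is therefore offered at most once. Accepting every improving swap is known to be unsafe for a stream (see, e.g., Ref. [14]). We use the costs to impose a bad stream order.

**Theorem 1** For every $k\geqslant1$, $r\geqslant2$, and $n=3r-1$, there is an instance with $m=1$ on which the algorithm of Ref. [1] returns a set $S^F$ with
$$F(S^F)\leqslant\frac{9}{n+4}\,\mathrm{OPT}.$$

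**Proof** List the articles in the order
$$o_1,\quad b_2,z_1,o_2,\quad b_3,z_2,o_3,\quad\ldots,\quad b_r,z_{r-1},o_r,\quad u.$$
The $p$-th article costs $(4r)^p$, and $B=(4r)^n$. All $k$ matroids have the parts $\{b_i,o_i,z_i\}$, with $b_1$ and $z_r$ omitted. The weights of $o_i$, $b_{i+1}$, $z_i$, and $u$ are $2i$, $2i+1$, $1$, and $3r$. The articles $o_i$ and $b_{i+1}$ share a topic.

No gain exceeds $3r$. So the first unexamined article in the list is the unique densest one whenever its gain is at least 1. The first $n-1$ articles are affordable together.

The algorithm first buys $o_1$. Suppose that it has just bought $o_i$, with $i<r$, and that $T_1=\{z_1,\ldots,z_{i-1},o_i\}$. Then $b_{i+1}$ is added, $z_i$ replaces $o_i$, and $o_{i+1}$ replaces $b_{i+1}$. Each of these steps has gain 1.

By induction, the algorithm reaches $X=3r-1$, and then $u$ does not fit. It returns $\{u\}$, of value $3r$. The set $\{o_1,\ldots,o_r\}$ is affordable and has value $r(r+1)$. The ratio is at most $3/(r+1)=9/(n+4)$. ■

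The best singleton has value at least $\mathrm{OPT}/n$, so the order $1/n$ is exact. The error in Ref. [1] is in its Lemma 1, which compares the chosen article with every optimal article, including those already examined. In our example, the evicted articles $o_i$ regain positive gain but are never offered again.

### 3.2 Algorithm

Algorithm 1 may offer a bought article again at no cost. It also starts from every affordable *seed* $Z$ of at most $g$ articles. For $g\geqslant1$, this includes the comparison with the best singleton. The parameter $\eta\geqslant0$ controls the running time, and ties are broken arbitrarily.

**Algorithm 1 Replacement greedy with $g$ guesses**

1: **for** each $Z\subseteq V$ with $|Z|\leqslant g$ and $c(Z)\leqslant B$ **do**
2: &emsp; $S\leftarrow Z$; let each $T_j$ be an inclusion-minimal maximizer of $f_j$ among the independent subsets of $Z$;
3: &emsp; **repeat**
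4: &emsp;&emsp; **while** some $e\in S$ has $\nabla(e)>\eta X/n$ **do** offer $e$;
5: &emsp;&emsp; $U\leftarrow\{e\notin S: e\text{ fits and }\nabla(e)>0\}$;
6: &emsp;&emsp; **if** $U\neq\varnothing$ **then** buy a densest article of $U$;
7: &emsp; **until** $U=\varnothing$
8: **return** the final state of largest value $X$ over all seeds.

Every offer increases $X$, so the algorithm terminates even when $\eta=0$.

For $\eta>0$ and fixed $k$ and $g$, the running time is polynomial in $n$, $m$, and $1/\eta$. Indeed, a best replacement needs to remove at most one article per matroid. Also, $X$ lies between $\max_{e\in S}F(\{e\})$ and $n$ times this number. So each execution of Line 4 makes at most $\ln n/\ln(1+\eta/n)$ offers.

### 3.3 Analysis

Put $a=\alpha+\eta$ and $b=(1-\mathrm e^{-a})/a$. As in Ref. [8], we compare the run with an optimal solution from which one article has been removed.

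**Lemma 1** Let $Z$ be a seed. Suppose that $A\supseteq Z$ and $c(A)+c_e\leqslant B$ for all $e\in A\setminus Z$. Then the run from $Z$ ends with
$$X\geqslant bF(A)+\mathrm e^{-a}F(Z).$$

**Proof** The run starts with $X=F(Z)$, which suffices if $F(A)\leqslant aF(Z)$. Otherwise, put $C=c(A\setminus Z)>0$ and $D=\max\{0,F(A)-aX\}$. The quantity $D$ never increases.

Suppose that Line 5 is reached with $D>0$ and $c(S\setminus Z)<C$. The articles of $S$ have total gain at most $\eta X$, so Proposition 3 gives
$$\sum_{e\in A\setminus S}\nabla(e)\geqslant D.$$
Each article in this sum fits, and their total cost is at most $C$. Hence the run buys an article $p$ with $\nabla(p)\geqslant c_pD/C$. This multiplies $D$ by at most $\mathrm e^{-ac_p/C}$.

The run therefore continues until $D=0$ or $c(S\setminus Z)\geqslant C$. In both cases, $F(A)-aX\leqslant\mathrm e^{-a}(F(A)-aF(Z))$, which is the claim. ■

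**Theorem 2** For $k\geqslant1$, $g\geqslant1$, and $\eta\geqslant0$, Algorithm 1 returns a state with $X\geqslant(\rho_{k,g}-\eta)\mathrm{OPT}$.

**Proof** Let $S^*$ be optimal, and scale so that $\mathrm{OPT}=1$. If $|S^*|\leqslant g$, then $S^*$ is a seed and we are done.

Otherwise, take the weights of Proposition 2 for $F$ and $S^*$. Let $Z$ consist of $g$ articles of largest weight. Let $o$ be a costliest article of $S^*\setminus Z$, and put $y=w_o$. Then $F(Z)\geqslant gy$ and $F(S^*\setminus\{o\})\geqslant1-y$. Lemma 1 applies to $A=S^*\setminus\{o\}$, so
$$X\geqslant\max\{gy,\ b(1-y)+\mathrm e^{-a}gy\}.$$

Put $y_0=1/(ag+1)$. For $y\geqslant y_0$, the first term is at least $gy_0$. The second term is affine in $y$, equals $b$ at $0$, and equals $gy_0$ at $y_0$. Thus $X\geqslant\min\{b,\ g/(ag+1)\}$. As functions of $a$, both expressions have derivative at least $-1$, which gives the claim. ■

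### 3.4 Tight instances

We need one family of instances for each term of $\rho_{k,g}$. The first uses the usual geometric pattern of tight examples for greedy; compare Ref. [12].

**Lemma 2** For $k,g\geqslant1$ and $\eta\geqslant0$, the infimum of $F(S)/\mathrm{OPT}$ over all instances, where $S$ is the output of Algorithm 1, is at most $\beta_k$.

**Proof** Fix $\varepsilon>0$, and take an integer $d$ with $(1+\varepsilon)(1-g/d)>1$. Let all costs be 1, and put $B=\alpha d$ and $\lambda=1-1/d$.

There are articles $b_1,\ldots,b_B$ and $d$ groups $\{o_{i,0},\ldots,o_{i,k}\}$. For $1\leqslant r\leqslant k$, matroid $r$ has one part, consisting of all $b_p$ and all $o_{i,r}$.

Put $\omega_p=\lambda^{p-1}/d$ for $p\leqslant B$, and $\omega_{B+1}=\lambda^B$. Then $\sum_{p'\geqslant p}\omega_{p'}=\lambda^{p-1}$. Category $(i,p)$ gives weight $\omega_p$ to each article of group $i$. If $p\leqslant B$, it also gives weight $(1+\varepsilon)\omega_p$ to $b_p$, in the topic of $o_{i,0}$. Buying all groups shows that $\mathrm{OPT}\geqslant\alpha d$.

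Any seed misses at least $d-g$ groups. We claim that the run buys nothing from them. Suppose that this holds up to some purchase. Since $|S|<B$, there is a least $p$ with $b_p\notin S$. An article of a missed group $i$ has zero gain in the categories $(i,p')$ with $p'<p$. Its total gain is therefore at most $\lambda^{p-1}$, whereas
$$\nabla(b_p)\geqslant(d-g)(1+\varepsilon)\omega_p>\lambda^{p-1}.$$
This proves the claim. Hence $F(S)\leqslant(1+\varepsilon)(d(1-\lambda^B)+g\alpha)$. Let $d\to\infty$ and then $\varepsilon\to0$. ■

The second family must defeat all seeds at once, although a seed may already have almost the final value. Its optimum contains $g+1$ expensive articles, so every seed misses one. We make the costliest missing one unaffordable. Cheap articles evict the seed, and are in turn replaced by articles that block all the other optimal articles.

Let $k\geqslant2$, $g\geqslant1$, and $0<\varepsilon<1/(4g)$. Let $N$ be a large integer.

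**Articles.** There are *anchors* $h_0,\ldots,h_g$, *guards* $z_0,\ldots,z_g$, and $N$ *blocks*. For every $i=1,\ldots,g$, each block has its own copy of

- a *link* $\ell_i$;
- two *switches* $L_i$ and $R_i$;
- $k$ *targets* $o_{i,1},\ldots,o_{i,k}$.

**Matroids.** For every $i$, the parts are as follows. Each symbol stands for all its copies.

| Matroid | Parts |
|---|---|
| $1$ | $\{h_{i-1},\ell_i,L_i\}$ and $\{R_i,o_{i,2}\}$ |
| $2$ | $\{h_i,\ell_i,R_i\}$ and $\{L_i,o_{i,2}\}$ |
| $r=3,\ldots,k$ | $\{L_i,R_i,o_{i,r}\}$ |

**Categories.** There are three kinds.

- Each block has a *main* category. It gives weight $1$ to the anchors and to the block's targets, $1+\varepsilon$ to its links, and $1+2\varepsilon$ to its switches. For each $i$, the articles $o_{i,1},\ell_i,L_i,R_i$ share a topic.
- For each copy of $R_i$ and each $0\leqslant p<i$, a *signal* category has one topic. It contains that copy and $h_p$, both with weight $2\varepsilon$.
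- Each guard has a category that values only this guard, with weight $\varepsilon N$.

**Costs.** A link costs $\varepsilon^4$, a switch $L_i$ costs $\varepsilon^2$, a switch $R_i$ costs $2\varepsilon^2$, and a target costs 1. For $p=g,g-1,\ldots,0$ in turn, let $c(z_p)$ exceed the total cost of all articles priced so far, and let $c(h_p)=3c(z_p)/\varepsilon$. The budget $B$ is the total cost of the anchors and all targets.

The anchors together with the targets of any one block form an independent set. Therefore
$$\mathrm{OPT}\geqslant N(g+1+gk)=N(\alpha g+1).\tag{2}$$

Fix any seed $Z$, and let $q$ be the least index with $h_q\notin Z$.

**Lemma 3** In the run from $Z$, the anchor $h_q$ is never bought, and every unbought article of a block fits at all times.

**Proof** For each $p$, the set $\{h_0,\ldots,h_p,z_p\}$ costs more than $B$. Hence $z_0,\ldots,z_{q-1}$ never belong to $S$.

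The set $V\setminus\{h_q,z_0,\ldots,z_{q-1}\}$ costs at most $\sum_{p<q}c(h_p)+2c(z_q)\leqslant B$. So all its unbought articles fit as long as $h_q\notin S$.

If $z_q\in S$, then $h_q$ does not fit. Otherwise, $z_q$ fits and has density $3N/c(h_q)$, while $\nabla(h_q)\leqslant N+2\varepsilon gN<3N$. In neither case is $h_q$ bought. ■

Put $W_i=L_i$ for $i\leqslant q$, and $W_i=R_i$ for $i>q$.

**Lemma 4** From a block disjoint from $Z$, the run buys only links and the switches $W_1,\ldots,W_g$.

**Proof** Let $T$ be the current set of the block's main category. Initially, $T$ consists of the anchors in $Z$. We consider two phases.

**Phase 1** Some link of the block is unbought. We maintain that only links have been bought from the block, and that $T$ consists of these links and some anchors.

A link is bought only when its gain is positive, so it enters $T$. It is not evicted during this phase, because the block's links do not conflict with each other and are heavier than anchors.

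Some unbought link has gain at least $\varepsilon$. This is clear if $T$ contains no anchor. Otherwise, since $h_q\notin T$, there is an $i$ such that exactly one of $h_{i-1},h_i$ lies in $T$. Then $\ell_i\notin T$, and $\ell_i$ can replace that anchor with gain $\varepsilon$.

This link fits and has density at least $\varepsilon^{-3}$. A switch has gain at most $1+2\varepsilon+2\varepsilon g\leqslant2$, and hence density at most $2\varepsilon^{-2}<\varepsilon^{-3}$. A target has density at most 1. So no switch or target of the block is bought in this phase.

Every anchor conflicts with a link, so the phase ends with $T=\{\ell_1,\ldots,\ell_g\}$.

**Phase 2** We maintain that only links and switches $W_i$ have been bought from the block, and that $T=\{y_1,\ldots,y_g\}$. Here $y_i=W_i$ if $W_i$ has been bought, and $y_i=\ell_i$ otherwise.

An anchor $h_p$ conflicts with $y_{p+1}$ if $p<q$, and with $y_p$ if $p>q$. It is lighter than that article, so offering it does not change $T$.

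Suppose that $y_i=\ell_i$. Either switch of index $i$ can replace $\ell_i$ with gain $\varepsilon$ in the main category. So $L_i$ has density $1/\varepsilon$. For $R_i$ there are two cases.

- If $i\leqslant q$, the seed already satisfies all signal categories of $R_i$. Its density is $1/(2\varepsilon)$.
- If $i>q$, the signal category shared with $h_q$ contributes $2\varepsilon$. Its density is at least $3/(2\varepsilon)$.

In both cases, $W_i$ fits and is strictly denser than the other switch and the targets of index $i$. When it is bought, it replaces exactly $\ell_i$.

Now suppose that $y_i=W_i$. The articles $\ell_i$, $o_{i,1}$, and the other switch cannot improve the topic of $W_i$. The other switch has no signal gain either, since it is $L_i$, or it is $R_i$ with $i\leqslant q$. Each target $o_{i,r}$ with $r\geqslant2$ conflicts with the heavier article $W_i$. All these articles have zero gain, so the invariant is preserved. ■

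**Theorem 3** Let $k\geqslant2$ and $g\geqslant1$. The worst-case ratio of Algorithm 1 lies in $[\rho_{k,g}-\eta,\ \rho_{k,g}]$, whether its output is measured by $X$ or by $F(S)$. For $\eta=0$, it equals
$$\rho_{k,g}=\frac1{k+1}\left(1-\max\left\{\mathrm e^{-(k+1)},\ \frac1{(k+1)g+1}\right\}\right).$$

**Proof** By Theorem 2 and Lemma 2, it remains to prove the upper bound $g/(\alpha g+1)$.

Let $S$ be the final set for any seed $Z$ in the instance above, and take a block disjoint from $Z$. By Lemmas 3 and 4, the articles of $S$ valued by its main category lie in the $g$ parts
$$\{h_{i-1},\ell_i,L_i\}\quad(i\leqslant q),\qquad\{h_i,\ell_i,R_i\}\quad(i>q).$$
This category therefore contributes at most $g(1+2\varepsilon)$ to $F(S)$.

At most $g$ blocks meet $Z$, and each of their main categories contributes at most $2(\alpha g+1)$. Adding the signal and guard categories gives
$$F(S)\leqslant Ng(1+2\varepsilon)+2g(\alpha g+1)+2\varepsilon Ng^2+\varepsilon N(g+1).$$
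Divide by the bound in Formula (2), and let $N\to\infty$ and $\varepsilon\to0$. ■

**Corollary 1** For $k\geqslant2$, $g\geqslant1$, and $\eta=0$, Algorithm 1 has ratio $\beta_k$ if and only if $g\geqslant(\mathrm e^{k+1}-1)/(k+1)$.

For $k=1$, $g\geqslant4$, and $\eta=0$, Theorem 2 and Lemma 2 give the exact ratio $\beta_1$. We do not determine the exact ratio for $k=1$ and $g\leqslant3$.

## 4 Two-Stage Submodular Maximization with Aggregate Queries

We now allow any algorithm, but restrict what it sees. It knows $V$, the costs, $B$, $k$, and $m$. It learns about the functions and matroids only through one of the following oracles.

- **Model A.** A query names a set $S$ and a rule by which each category chooses an independent $T_j\subseteq S$ with $f_j(T_j)\geqslant\max_{e\in S}f_j(\{e\})$. The answer is $\sum_jf_j(T_j)$, up to an adversarial error of at most $B^{-4/3}\mathrm{OPT}$. Exact maximization is such a rule, and so is any sequence of offers of the articles of $S$.
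- **Model B.** One additional category is exempt from the matroids, so it contributes $f_0(S)$ to $F(S)$. A query returns $F(S)$ exactly.

All costs in this section are 1. The error in Model A is too small to harm replacement greedy. In each of $B$ rounds, choose the article of $V$ whose offer gives the largest reported total. By Proposition 3, the round gains at least $(\mathrm{OPT}-\alpha X)/B-2B^{-4/3}\mathrm{OPT}$. For $B\geqslant\alpha$, the final ratio is thus at least $\beta_k-2B^{-1/3}$. In Model B, greedy on $F$ attains $\beta_k$, because Proposition 3 also holds with an exempt category.

To prove matching bounds, we hide a random optimal set, as in Refs. [15, 16]. The use of oracle errors for hiding follows Ref. [17]. The use of a concave term to absorb a correction follows Ref. [16].

### 4.1 Construction

Fix $\delta\in(0,1)$. Let $t$ be a large multiple of $\alpha$, and put
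$$n=t^8,\quad B=t^4,\quad d=B/\alpha,\quad\lambda=1-1/d,\quad\mu=1-\delta/d.$$
Asymptotic notation refers to $t\to\infty$ with $k$ and $\delta$ fixed.

Take disjoint sets $O_0,\ldots,O_k\subseteq V$ of size $d$, with union $O$. For $1\leqslant r\leqslant k$, matroid $r$ has the single part $(V\setminus O)\cup O_r$.

A random category counts covered points of $\{0,\ldots,k\}$. It is defined by the following independent choices.

- For each $i$, one uniformly chosen article $o_i\in O_i$ covers point $i$.
- Each article outside $O$ covers point $0$ with probability $1/d$.
- Each article of $V$ is *universal* with probability $\delta/d$, and then covers all points.

Draw $n^8$ such categories independently, and scale each by $n^{-8}$. Let $G$ be their two-stage objective. Let $H(S)=\sum_j\max_{e\in S}f_j(\{e\})$, with $H(\varnothing)=0$. We have $G\leqslant\alpha$ and $G(O)=\alpha$.

For a set $S$, write $s=|S|$, $x_i=|S\cap O_i|$, $x=\sum_ix_i$, and $\bar x_i=\min\{x_i,t\}$. Call $S$ *typical* if $x\leqslant t$ or $s\geqslant Bt/6$. Define
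$$J_1(S)=\sum_{i<i'}\bar x_i\bar x_{i'}+kt\sum_i(x_i-\bar x_i),\qquad J_2(S)=\sum_i\sum_{p=0}^{x_i-1}\min\{p,t\},$$
$$\varphi(s)=\alpha(1-\mu^s)+\mu^s(1-\lambda^s),\qquad K(S)=\frac{\mu^sJ_1(S)+(\mu\lambda)^sJ_2(S)}{d^2}.$$

### 4.2 Analysis

**Lemma 5** For large $t$, the categories can be fixed so that every typical $S$ satisfies
$$|G(S)-\varphi(s)|+|H(S)-\varphi(s)|=O(t^2/d^2),$$
$$G(S)=\varphi(s)+K(S)+O(\mu^st^3/d^3+n^{-3}).$$

**Proof** Consider one unscaled category. If $S$ contains a universal article, the category contributes $\alpha$ to both $G$ and $H$.

Otherwise, let $\nu=|S\cap\{o_0,\ldots,o_k\}|$. An independent subset of $S$ containing an article outside $O$ covers at most point $0$. The set $\{o_0,\ldots,o_k\}$ is independent. So the contribution to $G$ exceeds that to $H$ by $\max\{\nu-1,0\}$.

With $P=\Pr[\nu=0]=\prod_i(1-x_i/d)$, we obtain
$$\mathbb E\,H(S)=\varphi(s)+\mu^s\lambda^{s-x}(\lambda^x-P),\qquad \mathbb E\,G(S)=\mathbb E\,H(S)+\mu^s(x/d-1+P).$$

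If $x\leqslant t$, then $J_1=\sum_{i<i'}x_ix_{i'}$ and $J_2=\sum_i\binom{x_i}2$. Expanding the products gives
$$x/d-1+P=J_1/d^2+O(t^3/d^3),\qquad\lambda^x-P=J_2/d^2+O(t^3/d^3).$$
Also $\lambda^{-x}=1+O(t/d)$. Both claims follow for the expectations.

If $s\geqslant Bt/6$, then $\mu^s\leqslant\mathrm e^{-\delta\alpha t/6}=o(n^{-3})$. Since $J_1,J_2\leqslant ktB=O(d^2)$, each of $\mathbb EH-\varphi$, $\mathbb EG-\varphi$, and $K$ is $o(n^{-3})$.

Finally, by Hoeffding's inequality, each value $G(S)$ or $H(S)$ deviates from its mean by more than $n^{-3}$ with probability at most $2\exp(-2n^2/\alpha^2)$. A union bound over all sets completes the proof. ■

Fix these categories. Put $E(S)=G(S)-\varphi(s)-K(S)$ for typical $S$, and $E(S)=0$ otherwise. Define
$$\psi(s)=\delta\big(2-\mu^s-(1-1/n)^s\big),\qquad f_0(S)=\psi(s)-K(S)-E(S).$$

**Lemma 6** For large $t$, the function $f_0$ is normalized, monotone, and submodular.

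**Proof** All three terms vanish at $\varnothing$. For distinct $u,v\notin S$, write $\Delta_uf=f(S\cup\{u\})-f(S)$, and write $\Delta_{uv}f$ for the corresponding second difference. We have
$$\Delta_u\psi=\Omega(\mu^s/d+1/n),\qquad-\Delta_{uv}\psi=\Omega(\mu^s/d^2+1/n^2).\tag{3}$$

An article of $O_i$ increases $J_1$ by $\sum_{i'\neq i}\bar x_{i'}$ if $x_i<t$, and by $kt$ otherwise. It increases $J_2$ by $\bar x_i$. Articles outside $O$ change neither function. So the marginal values of each $J\in\{J_1,J_2\}$ lie in $[0,kt]$ and are nondecreasing in $S$.

Let $\theta\in\{\mu,\mu\lambda\}$, so that $1-\theta\leqslant2/d$. Then $\Delta_u(\theta^sJ)\leqslant kt\mu^s$, and
$$\Delta_{uv}(\theta^sJ)\geqslant\theta^s\big[(1-\theta)^2J(S)-\theta(1-\theta)(\Delta_uJ+\Delta_vJ)\big]\geqslant-4kt\mu^s/d.$$
Hence $\Delta_uK\leqslant2kt\mu^s/d^2$ and $\Delta_{uv}K\geqslant-8kt\mu^s/d^3$.

By Lemma 5, both differences of $E$ are $O(\mu^st^3/d^3+n^{-3})$. Since $t^3/d\to0$, the terms in Formula (3) dominate. Thus $\Delta_uf_0\geqslant0$ and $\Delta_{uv}f_0\leqslant0$. ■

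**Theorem 4** Fix $k\geqslant1$ and $\varepsilon>0$. In each of Models A and B, the following holds for infinitely many $n$. Every randomized algorithm with at most $2^{n^{1/9}}$ queries has an instance on which its output satisfies
$$\mathbb E\,F(S)\leqslant(\beta_k+\varepsilon)\,\mathrm{OPT}.$$
The instance has unit costs, $B=\sqrt n$, $k$ partition matroids, and at most $n^8+1$ categories.

**Proof** Choose $(O_0,\ldots,O_k)$ uniformly at random, and fix the categories as in Lemma 5.

In Model A, take $F=G$, so that $\mathrm{OPT}=\alpha$. Every rule gives a total between $H(S)$ and $G(S)$, and $t^2/d^2=\alpha^2B^{-3/2}$. By Lemma 5, the oracle may therefore answer $\varphi(s)$ on every typical set.

In Model B, take $F=G+f_0$, which is a valid instance by Lemma 6. Then $\mathrm{OPT}\geqslant\alpha$, and $F(S)=\varphi(s)+\psi(s)$ on every typical set.

In either model, fix the algorithm's random bits and give it these answers on all queries. Its queries and its output then do not depend on the hidden sets. A fixed set with $s<Bt/6$ is atypical with probability at most
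$$\binom st\left(\frac Bn\right)^t\leqslant\left(\frac{\mathrm e}6\right)^t\leqslant2^{-t}.$$
Since $t=n^{1/8}$, all the queries and the output are typical with probability $1-o(1)$. In that event, the real run is the same. Its output has $s\leqslant B$, so
$$F(S)\leqslant\varphi(s)+2\delta+o(1)\leqslant1-\mathrm e^{-\alpha}+(\alpha^2+2)\delta+o(1).$$
Divide by $\mathrm{OPT}\geqslant\alpha$, and take $\delta$ small and $t$ large. Averaging over the hidden sets gives the required instance. ■

## 5 Conclusion

The replacement modified greedy algorithm of Ref. [1] has no constant ratio as published. With repeated offers and partial enumeration, it reaches $\beta_k$, twice the stated ratio, and no number of guesses takes it further. For $k\geqslant2$ we determined its ratio for every positive number of guesses. The constant $\beta_k$ is also optimal in the two aggregate models of Section 4. The exact ratio for one matroid and at most three guesses is not settled here.
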